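# The Mobility Edge of Erdős–Rényi Graphs and the $L^1$-norm of a Planted Eigenvector

Claude

*Autonomous unpublished manuscript*

**Abstract**

We locate the mobility edge of the Erdős–Rényi graph of large constant mean degree $d$. On the limiting tree there is an energy $E_c=d+1+O(1/d)$ with the following property. Outside a window of half-width $e^{-d^2}$ around $\pm E_c$, almost every energy of smaller modulus carries absolutely continuous spectrum, and at almost every energy of larger modulus the Green function has finite $L^1$-norm. Extended states therefore reach far beyond the semicircle edge $2\sqrt d$. We deduce that a planted clique of size $m$ is represented by an eigenvector of the limiting operator when $m\ge d+1$, and is not when $d^{2/3}\le m\le d-1$. We also compute the $L^1$-norm of this eigenvector.

**Index Terms**

Subgraph detection, Erdős–Rényi graphs, mobility edge, eigenvector localization

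## 1 Introduction and Notation

We study when a sparse random graph can support an eigenvector of small $L^1$-norm. This question underlies the anomaly detector of Miller et al. [2], which searches the modularity matrix for such an eigenvector. Kadavankandy, Cottatellucci and Avrachenkov [1] analysed the dominant eigenvector for an Erdős–Rényi (ER) background of mean degree $d\gg\log^6 n$ and a subgraph of strength roughly between $d^{2/3}$ and $d$. Their starting hypothesis is that an embedded subgraph produces a localized eigenvector.

In their regime the background spectrum ends near $2\sqrt d$. When $d$ is fixed, vertices of large degree fill the real line with spectrum, and the eigenvalue of a small subgraph lies inside it. The hypothesis then depends on the position of the *mobility edge*, the energy that separates extended from localized states.

Localized states have long been expected in the spectral tails of sparse graphs [3]. Coste and Salez [4] showed that extended states appear at energy zero when $d>e$. For large $d$, Arras and Bordenave [5] found absolutely continuous spectrum on a set of measure of order $\sqrt d$, and they expected the upper part of the spectrum to be atomic. The question of which random trees have any absolutely continuous spectrum is treated in [6, 7]. For $d$ of order $\log n$, complete delocalization stops at $2\sqrt d$ [8]. To our knowledge, the position of the mobility edge for fixed $d$ was not known even in order of magnitude.

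The closest results concern the Anderson model on a regular tree with branching number $K$. Following a prediction in [9], Aizenman [10] and Aizenman and Warzel [11] identified $K+1$ as the weak-disorder boundary for unbounded potentials, and [11] explained the role of $L^1$-summability. Mobility edges are established for that model in [12] and for Lévy matrices in [13]. These works use disorder that has a density. Here the only disorder is the graph itself, and the density of states has a dense set of atoms.

We make three contributions.

1. We locate the mobility edge up to an error $e^{-d^2}$, and show that it is where the Green function ceases to be summable.
2. We prove that the branching of the graph supplies the missing regularity, uniformly in the energy.
3. We find the size at which a planted clique acquires a localized eigenvector, together with the $L^1$-norm of that eigenvector.

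We borrow fractional moments from [14], the resonance mechanism from [11], the use of Cauchy laws from [15], and spectral averaging from [16]. We also use a Fourier decay theorem of Li [17].

**Notation:**

Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\mathbf J_n$ for the all-ones matrix. For a signed measure $\tau$, $\|\tau\|_{TV}$ is the mass of $|\tau|$. An integrable function $f$ is identified with a measure, and $V(f)$ is its variation on $\mathbb R$, so that $\sup|f|\le V(f)$. The Wasserstein distance is $W_1$. The constants $C,c$ may change from line to line. Unless stated otherwise, $d$ is large and $o(1)$ refers to $d\to\infty$, uniformly in the other parameters.

Section 2 states the problem and the results. Section 3.1 treats the background graph and Section 3.2 the planted clique. Section 4 lists what remains open.

## 2 Problem Statement and Results

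Under $\mathcal H_0$ we observe $\mathcal G(n,d/n)$. Under $\mathcal H_1$ we add all edges and loops on $\{1,\dots,m\}$, which is the model of [1] with subgraph edge probability one. The modularity matrix $\boldsymbol{\mathcal A}$ is the adjacency matrix minus $(d/n)\mathbf J_n$. Its orthonormal eigenpairs are $(\lambda_k,\mathbf u_k)$. We let $n\to\infty$ with $d$ and $m$ fixed.

Under $\mathcal H_0$ the local limit is the Galton–Watson tree $\mathcal T$ with root $o$ and Poisson($d$) offspring numbers $D_x$. Write $|x|$ for the depth of $x$ and $x_-$ for its parent. The generation sizes satisfy $\mathbb EZ_r=d^r$ and $\mathrm{Var}(Z_r/d^r)\le 1/(d-1)$. The adjacency operator $\mathbf A$ of $\mathcal T$ is almost surely (a.s.) essentially self-adjoint on finitely supported vectors [18]. Let $\sigma_o$ be its spectral measure at the root.

Under $\mathcal H_1$ the limit around the clique consists of $m$ independent copies of $\mathcal T$. The limiting operator is
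$$\mathbf A_m=\mathbf A'+m\,\mathbf v\mathbf v^T,$$
where $\mathbf A'$ is the direct sum of their adjacency operators and $\mathbf v$ is the normalized indicator of their roots. Let $\sigma$ be the spectral measure of $\mathbf A_m$ at $\mathbf v$.

The spectral measures of $\boldsymbol{\mathcal A}$ at a uniform vertex under $\mathcal H_0$, and at $\mathbf v$ under $\mathcal H_1$, converge in law to $\sigma_o$ and $\sigma$. Indeed, after coupling neighbourhoods, the operators converge on every finitely supported $\mathbf x$, because $\|(d/n)\mathbf J_n\mathbf x\|\le d\|\mathbf x\|_1/\sqrt n$.

For $\operatorname{Im}z>0$ put $\mathbf G(z)=(z-\mathbf A)^{-1}\mathbf e_o$. Let $g_x(z)$ be the diagonal resolvent entry at $x$ of the subtree rooted at $x$. Then $\operatorname{Im}g_x<0$ and
$$g_x=\Big(z-\sum_{y:\,y_-=x}g_y\Big)^{-1},\qquad G_y=\prod_{x\in[o,y]}g_x. \tag{1}$$
For almost every (a.e.) real $E$, the limits $g_x(E)=g_x(E+i0)$ a.s. exist and are finite and non-zero. Also $\mathbb E|g_o(E)|^{1/2}<\infty$ for a.e. $E$, by the weak $L^1$ bound for Cauchy transforms. We consider only such energies, with $E\neq0$. By (1),
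$$|\operatorname{Im}g_o|=\sum_{|y|=r}|G_{y_-}|^2|\operatorname{Im}g_y|\le\sup_x|G_x|\sum_{|y|=r}|G_y|. \tag{2}$$
Hence $\|\mathbf G(E)\|_1<\infty$ forces $g_o(E)$ to be real. The case $r=1$ shows that $\mathbb P(g_o\in\mathbb R)$ is a fixed point of $t\mapsto e^{d(t-1)}$. So either $g_o(E)$ is a.s. real, or it is a.s. non-real on the event that $\mathcal T$ is infinite.

**Theorem 1** *For every sufficiently large $d$ there is a number $E_c=d+1+O(1/d)$ such that the following hold for a.e. $E$.*

*(a) If $|E|<E_c-e^{-d^2}$, then a.s. on the event that $\mathcal T$ is infinite, $\operatorname{Im}g_o(E)\ne0$ and $\|\mathbf G(E)\|_1=\infty$.*

*(b) If $|E|>E_c+e^{-d^2}$, then a.s. $g_o(E)$ is real and $\|\mathbf G(E)\|_1<\infty$.*

*In particular, a.s. on that event, the absolutely continuous spectrum of $\mathbf A$ contains $\{|E|\le E_c-e^{-d^2}\}$ and is contained in $\{|E|\le E_c+e^{-d^2}\}$.*

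**Corollary 1** *For every non-empty open interval $W\subset\{|E|<E_c-e^{-d^2}\}$ there is $c_W>0$ such that, for all $M$,*
$$\liminf_{n\to\infty}\frac1n\,\mathbb E_{\mathcal H_0}\#\{k:\lambda_k\in W,\ \|\mathbf u_k\|_1>M\}\ge c_W .$$

**Theorem 2** *Let $d\to\infty$ and $m=m(d)$.*

*(a) If $d^{2/3}\le m\le d-1$, the singular part of $\sigma$ has expected mass $o(1)$, and*
$$\limsup_{n\to\infty}\mathbb E_{\mathcal H_1}\max_k\langle\mathbf u_k,\mathbf v\rangle^2=o(1).$$

*(b) If $m\ge d+1$, then with probability $1-o(1)$ the operator $\mathbf A_m$ has a unit eigenvector $\mathbf u$ with $\langle\mathbf u,\mathbf v\rangle^2=1-o(1)$ and $\chi:=\|\mathbf u\|_1<\infty$. If moreover $m-d\to\infty$, then in probability*
$$\chi=(1+o(1))\,\sqrt m\;\frac{m}{m-d}.$$

For $m\gg d$ this is the value $\sqrt m$ of a vector spread evenly over the clique. The second factor blows up at the mobility edge.

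## 3 Analysis

### 3.1 Spectral statistics under $\mathcal H_0$

Since $\mathcal T$ is bipartite, it suffices to treat $E>0$.

#### 3.1.1 Paths and a real recursion

For numbers $\alpha_1,\dots,\alpha_r$ define
$$\mathbf T(\alpha)=\begin{pmatrix}\alpha&-1\\1&0\end{pmatrix},\qquad \mathbf M_r=\mathbf T(\alpha_r)\cdots\mathbf T(\alpha_1),\qquad \mathbf M_r\mathbf e_1=\begin{pmatrix}P_r\\P_{r-1}\end{pmatrix}.$$
Thus $P_r=P(\alpha_1,\dots,\alpha_r)$ is the determinant of the tridiagonal matrix with diagonal $\alpha$ and off-diagonal entries $-1$.

List the path from $y$ to the root as $x_1=y,\dots,x_r=o$. Let $\alpha_j=z-\sum g_x$, the sum running over the children of $x_j$ that are off the path. Then (1) gives
$$G_y=\frac1{P_r},\qquad \widetilde G_y:=\frac{G_y}{1+ig_o}=\frac1{P_r+iP_{r-1}}. \tag{3}$$
We use the *many-to-one formula*: a sum over the vertices at depth $k$ has expectation $d^k$ times the expectation for a single path, whose vertices carry independent Poisson($d$) families of copies of $\mathcal T$. On that path the $\alpha_j$ are independent copies of $1/g_o$.

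For $w\in\mathbb C$ let $\mathsf C(w)$ be the Cauchy law with centre $\operatorname{Re}w$ and width $|\operatorname{Im}w|$. It is a point mass if $w$ is real. Within a closed half-plane, sums of parameters correspond to independent sums, and reciprocals to reciprocals. Put $\mu_z=\mathbb E\,\mathsf C(g_o(z))$. If $D$ is Poisson($d$) and $X_i\sim\mu_E$ are independent, then
$$a=E-\sum_{i\le D}X_i\quad\text{satisfies}\quad 1/a\sim\mu_E,\qquad a\sim\mathbb E\,\mathsf C(1/g_o(E)). \tag{4}$$
For $t\ge0$ the function $\int e^{-itx}d\mu_z=\mathbb Ee^{-itg_o(z)}$ is bounded and analytic in $z$. Hence $\mu_z$ is the Poisson integral of the laws $\mu_E$.

#### 3.1.2 Regularity of the recursion

For $E\ge d^{3/5}$ set
$$I=[1/E,2/E],\qquad \varepsilon=e^{-40E^2},\qquad K=K(E)=e^{2\log^2E},\qquad q=2e^{-d/2}.$$
The Poisson tail bound gives $\mathbb P(D>E^2/8)\le\varepsilon^2$. We consider two conditions on a law $\mu$.

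**Condition 1** $\mu(\mathbb R\setminus I)\le\varepsilon$.

**Condition 2** There is $f$ with $V(f)\le K$ and $\|\mu-f\|_{TV}\le1/10$.

*Discussion of the Conditions:* Both are convex, and both are closed under weak limits, the second by Helly's theorem. Restricting $\mu\wedge f_+$ to $I$ shows that $\mu\ge\frac12\mu'$, where $\mu'$ is a probability density on $I$ bounded by $2K$. We may therefore draw each $X_i\sim\mu$ from $\mu'$ with probability $1/2$. We label the variable $a=E-\sum_{i\le D}X_i$ as follows.

- It is *wild* if $D>E^2/8$ or some $X_i\notin I$.
- It is *smooth* if it is not wild and some $X_i$ is drawn from $\mu'$.
- It is *plain* otherwise.

Then
$$\mathbb P(\text{wild})\le2d\varepsilon,\qquad \mathbb P(\text{not smooth})\le q. \tag{5}$$
If $a$ is not wild, then $a\in[3E/4,E]$. Given that it is smooth, it has a density bounded by $2K$.

**Proposition 1** *For a.e. $E\ge d^{3/5}$, the law $\mu_E$ satisfies Conditions 1 and 2.*

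*Proof:* Fix $E_{\max}$ and an integer $L_0>\log E_{\max}$, and let $E\le E_{\max}$. Cut $\mathcal T$ at depth $L$, and put independent uniform $[0,1]$ potentials on the vertices of depth at least $L-L_0$. Let $g^L(z)$ be the resolvent entry at the root and $\mu^L$ the law of $g^L(E)$. With $U$ uniform, $\mu^0$ is the law of $1/(E-U)$, and $\mu^L$ is the law of
$$\Big(E-U1_{L\le L_0}-\sum_{i\le D}X_i\Big)^{-1},\qquad X_i\sim\mu^{L-1}.$$
We call the output of this recursion at a vertex its value. A vertex with at most $E^2/8$ children, all with values in $I$, has its value in $I$.

Put
$$\ell=\lceil15\log E/\log d\rceil,\quad k=\ell+15,\quad \beta=E^{-2k},\quad K_0=1/(E^3\beta).$$
For large $d$ we have $4^k\le E$, $d^k\le E^{45}$ and $3E^2\le K_0\le K$. We prove by induction on $L$ that $\mu^L$ satisfies both conditions, with $K_0$ in place of $K$.

*Step 1: Condition 1.* Let $r=10\lceil\log^2E\rceil$. The probability that some vertex of depth less than $r$ has more than $E^2/8$ children is at most $2d^r\varepsilon^2$. This settles $L\le r$.

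For $L>r$, the probability that two vertices at depth $r$ have values outside $I$ is at most $2d^{2r}\varepsilon^2$. There remains the case of exactly one such vertex and no large degree. Along its path to the root, the values obey $X_j=1/(a_j-X_{j-1})$ with $a_j\in[2E/3,E]$. By the many-to-one formula, this case contributes at most
$$d^r\varepsilon\,\sup_{X_0}\mathbb P\big(X_r\notin I,\ a_1,\dots,a_r\in[2E/3,E]\big).$$
Here the $a_j$ are independent, and by induction they can be labelled as above.

If $|X_{r-2}|\le E/6$, then $X_{r-1}\in(0,2/E]$ and $X_r\in I$. So we may assume $|1/X_{r-2}|\le6/E$. Read backwards, the recursion is $1/X_{j-1}=1/(a_j-1/X_j)$. The map $t\mapsto1/(a_j-t)$ sends $[-6/E,6/E]$ into itself with Lipschitz constant at most $4/E^2$. Therefore, for $j\le r/10$, the variable $a_j=X_{j-1}+1/X_j$ must lie in an interval of length at most $(4/E^2)^{0.9r-2}$, determined by $X_0$ and the other $a_i$.

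Condition on the labels and take the first smooth index $j\le r/10$, if there is one. The supremum is at most
$$q^{r/10}+2K(4/E^2)^{0.9r-2}\le\tfrac12d^{-r},$$
because $d\le E^{5/3}$. The three contributions sum to at most $\varepsilon$.

*Step 2: smoothness at small scales.* If $L\le L_0$, the potential at the root gives Condition 2. Indeed, off the wild event the conditional density is $x^{-2}$ on a subinterval of $I$, and its variation is at most $3E^2$.

Now let $L>L_0$, and write $\mu^{L-1}=f+\tau$ with $\|\tau\|_{TV}\le1/10$. We have
$$\mu^{L-1}*\mu^{L-1}=\tau*\tau+f*(\mu^{L-1}+\tau).$$
So the law of $\sum_{i\le D}X_i$ is within $1/100+o(1)$ of a function of variation at most $2K_0$. Restrict to $[0,E/2]$ and apply $t\mapsto1/(E-t)$. This shows that $\mu^L$ is within $1/100+o(1)$ of a function of variation at most $CE^2K_0=C/(E\beta)$. If $\gamma$ is the centred Gaussian law with standard deviation $E^{1/2}\beta$, it follows that
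$$\|\mu^L-\mu^L*\gamma\|_{TV}\le1/50+o(1). \tag{6}$$

*Step 3: smoothness at larger scales.* Let $N=\lceil E^{14}\rceil$. With probability $1-o(1)$ the following hold.

- No vertex of depth less than $k$ has more than $E^2/8$ children.
- All values at depth $k$ lie in $I$.
- There are $N$ vertices $x_1,\dots,x_N$ at depth $\ell$ that have descendants $y_1,\dots,y_N$ at depth $k$.

Condition on this event, on the tree and potentials above depth $k$, and on all values at depth $k$ except those at the $y_i$. The latter are then independent with law $\mu^{L-k}(\cdot\mid I)$.

This law has standard deviation at least $cE^{-3}$. To see this, note that off the wild event a change of $D$ moves the value by at least $E^{-3}$. Every interval of length $E^{-3}/2$ therefore has probability at most $\max_j\mathbb P(D=j)+o(1)=o(1)$.

The derivative of the value at a vertex with respect to that of a child is the square of the former, which lies in $[E^{-2},4E^{-2}]$. So the values $Y_i$ at the $x_i$ are independent, range over intervals of length at most $h=4^{15}E^{-31}$, and have standard deviations at least $cE^{-33}$.

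The root value is a function of the $Y_i$ with partial derivatives in $[E^{-2\ell},4^\ell E^{-2\ell}]$. As the $Y_i$ vary, each value at depth less than $\ell$ changes by a factor $1+O(Nh)$. Each partial derivative thus changes by a factor $1+O(\ell Nh)$. Since $4^\ell E^{-2\ell}h\le\beta$ and $\ell N^2h\le1$, the root value equals
$$\text{constant}+\sum_{i\le N}\xi_i+O(\beta),$$
where the $\xi_i$ are independent, centred and bounded by $\beta$. Their sum has standard deviation $\varsigma\ge c\sqrt N E^{-2\ell-33}\ge cE^4\beta$.

The $L^1$ Berry–Esseen inequality [19] bounds the $W_1$-distance from this sum to $\mathcal N(0,\varsigma^2)$ by $C\sum\mathbb E|\xi_i|^3/\varsigma^2\le C\beta$. Convolution with $\gamma$ turns a $W_1$-error $C\beta$ into a total variation error $CE^{-1/2}$. Hence $\mu^L*\gamma$ is within $o(1)$ of a mixture of Gaussian densities, of variation at most $C/(E^4\beta)\le K_0$. Together with (6), this closes the induction.

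*Step 4: the limit.* Strong resolvent convergence gives $g^L(z)\to g_o(z)$. The bounded analytic functions $\mathbb Ee^{-itg^L(z)}$ converge pointwise, so their boundary values converge weak-$*$. They thus converge weakly in $L^2$ in the variables $(E,t)$, for a finite measure equivalent to Lebesgue measure. By Mazur's lemma, a sequence of convex combinations converges a.e. Hence, for a.e. $E$, the law $\mu_E$ lies in the weakly closed convex hull of the $\mu^L$, and it inherits both conditions. $\square$

#### 3.1.3 The critical energy

Let $E\ge d/4$, and consider the clipped recursion
$$b\overset{\mathcal D}=\max\Big(\tfrac34E,\ E-\sum_{i\le D}1/b_i\Big). \tag{7}$$
On laws supported in $[3E/4,E]$ it contracts $W_1$ by the factor $16d/(9E^2)\le1/2$. It therefore has a unique solution.

For arguments in $[3E/4,E]$, the ratios $P_{j-1}/P_j$ lie in $I$. Expanding the determinant gives
$$P(b_1,\dots,b_r)=P(b_1,\dots,b_j)\,P(b_{j+1},\dots,b_r)\,(1-\theta),\qquad 0\le\theta\le4/E^2, \tag{8}$$
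$$P(b_1,\dots,b_r)=P(b_1,\dots,b_{j-1})\,P(b_{j+1},\dots,b_r)\,(b_j-\theta'),\qquad 0\le\theta'\le4/E, \tag{9}$$
where $\theta'$ does not depend on $b_j$. By (8) and Fekete's lemma there is $\rho=\rho(E)$ such that, for independent copies of $b$,
$$\rho^r/2\le\mathbb E[1/P_r(b)]\le\rho^r.$$

**Definition 1** *The critical energy is $E_c=\inf\{E\ge d/4: d\rho(E)\le1\}$.*

**Lemma 1** *We have $E_c=d+1+O(1/d)$. Moreover, $d\rho(E)\le E_c/E$ for $E>E_c$, and $d\rho(E)\ge E_c/E$ for $d/4\le E<E_c$. Finally, for a.e. $E\ge d/4$ and independent copies $a_j$ of (4),*
$$\tfrac12\big(\rho e^{-\sqrt\varepsilon}\big)^r\le\Lambda_r:=\mathbb E\big[1/P_r(a);\ \text{no }a_j\text{ is wild}\big]\le\big(\rho e^{\sqrt\varepsilon}\big)^r. \tag{10}$$

*Proof:* Iterate (7) from $b=E$, using the same tree for all $E$. By induction $b/E$ is non-decreasing in $E$, and then $EP_{j-1}/P_j$ is non-increasing. So $E\rho(E)$ is non-increasing, which gives the two bounds on $d\rho$.

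For $d/4\le E\le2d$, the clipping in (7) has exponentially small probability. Hence $\mathbb Eb=E-d/E+O(1/d)$ and $\mathrm{Var}\,b=O(1/d)$. Conditioning successively on the factors $P_{j-1}/P_j=1/(b_j-O(1/d))$ gives $1/\rho=E-d/E+O(1/d)$. This yields the expansion of $E_c$.

Let $\bar a$ be the point of $[3E/4,E]$ nearest to $a$. By (4) and (5), it satisfies (7) outside an event of probability $2d^2\varepsilon$. The contraction then gives $W_1(\bar a,b)\le d^2\varepsilon E$. Therefore, for $0\le\theta'\le4/E$,
$$\mathbb E\big[(a-\theta')^{-1};\ a\text{ not wild}\big]=(1+O(d^2\varepsilon))\,\mathbb E(b-\theta')^{-1}.$$
Using (9), we exchange the variables one at a time and obtain (10). $\square$

#### 3.1.4 Energies above $E_c$

A wild variable can make $P_r$ arbitrarily small. The next lemma shows that two consecutive smooth variables prevent such cancellations from accumulating.

**Lemma 2** *Let $a,a'$ be independent, with densities on $[0,E]$ bounded by $2K$, and let $0<s<1$. For every real $2\times2$ matrix $\mathbf M$ and real vector $\mathbf x$,*
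$$\mathbb E\|\mathbf M\mathbf T(a')\mathbf T(a)\mathbf x\|^{-s}\le C_*\|\mathbf M\|^{-s}\|\mathbf x\|^{-s},\qquad C_*=\frac{400E^2K^2}{(1-s)^2}.$$

*Proof:* Distinguishing whether $|c_0|\ge2E|c_1|$, we find
$$\mathbb E|c_1a+c_0|^{-s}\le\frac{10EK}{1-s}\max(|c_0|,|c_1|)^{-s}. \tag{11}$$
Choose a unit vector whose image $\mathbf y$ under $\mathbf M^T$ has norm $\|\mathbf M\|$. The norm in the lemma is at least the modulus of
$$\langle\mathbf y,\mathbf T(a')\mathbf T(a)\mathbf x\rangle=(a'y_1+y_2)(ax_1-x_2)-x_1y_1.$$
This polynomial in $a,a'$ has a coefficient of modulus at least $\|\mathbf x\|\|\mathbf y\|/4$. Apply (11) twice. $\square$

The beginning of a path, before the first smooth pair, is controlled by an integral over the energy.

**Lemma 3** *For independent copies $a_j$ of (4) and $r\ge1$, the function $m_r(E)=\mathbb E\|\mathbf M_r(a)\mathbf e_1\|^{-2}$ satisfies $\int_{\mathbb R} m_r\,dE\le\pi$.*

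*Proof:* Let $H(\alpha)=1/(\alpha_1-1/(\alpha_2-\dots-1/(\alpha_r+i)))$. For real arguments, $-\operatorname{Im}H=(P_r^2+P_{r-1}^2)^{-1}$. In each variable, $-\operatorname{Im}H$ is non-negative and harmonic on the upper half-plane, so it dominates its Poisson integral. Thus $m_r(E)\le-\mathbb E\operatorname{Im}H(\alpha(E))$, where the $\alpha_j(z)$ are independent copies of $1/g_o(z)$.

The function $z\mapsto H(\alpha(z))$ maps the upper half-plane to the lower one and is asymptotic to $1/z$ along the imaginary axis. It is therefore the Cauchy transform of a probability measure, and the claim follows. $\square$

With $m_0=1$, put
$$B(E)=\sum_{r\ge0}(2d)^r(2q)^{\lfloor r/2\rfloor/2}(1+m_r(E)).$$
By Lemma 3, its integral over any unit interval is at most $Cd$.

**Proposition 2** *For a.e. $E>E_c$ the following holds. If $e^{-2E^2}\le\kappa\le\frac14(1-E_c/E)$ and $s=1-\kappa/\log E$, then*
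$$\mathbb E\sum_ye^{\kappa|y|}|\widetilde G_y(E)|^s\le K^4\kappa^{-3}B(E).$$

*Proof:* The polynomial $P_r+iP_{r-1}=P(\alpha_1,\dots,\alpha_r+i)$ is affine in each variable and has no zero when all $\operatorname{Im}\alpha_j\ge0$. Its modulus to the power $-s$ is thus bounded and subharmonic in each variable. Replacing each $\alpha_j$ by a variable of law $\mathsf C(\alpha_j)$ can only increase its expectation. With $w=de^\kappa\le 2d$, it therefore suffices by (3) to bound
$$\Sigma=\sum_rw^r\,\mathbb E\|\mathbf M_r(a)\mathbf e_1\|^{-s}.$$

Consider the word formed by the labels of $a_1,\dots,a_r$. Choose, greedily from the left, a maximal family of disjoint pairs of consecutive smooth letters. The gaps left by this family contain no such pair. Keep as *cuts* the first pair and every pair adjacent to a gap that contains a wild letter.

Removing the cuts leaves an initial piece with no smooth pair, followed by pieces of two kinds:

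1. pieces with no wild letter, possibly empty;
2. pieces with a wild letter and no smooth pair.

Two pieces of the first kind are never consecutive.

Given the word, the $a_j$ are independent. Apply Lemma 2 at the cuts, from the last to the first. The initial piece, with matrix $\mathbf M$, contributes $\|\mathbf M\mathbf e_1\|^{-s}$. Every later piece contributes $C_*\|\mathbf M\|^{-s}$, with its own matrix $\mathbf M$. We now sum over the pieces separately, charging the weight $w^2$ of each cut to the piece that follows it.

A word of length $r$ has no smooth pair with probability at most $(2q)^{\lfloor r/2\rfloor}$. By Cauchy–Schwarz, the initial piece has total weight at most $B(E)$.

For a piece of the first kind and length $r$, we have $\|\mathbf M\|^{-s}\le P_r^{-s}\le e^{\kappa r}/P_r$, since $P_r\le E^r$. Lemma 1 gives $d\rho\le e^{-4\kappa}$, and $\sqrt\varepsilon\le\kappa$. The total weight is
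$$t_1\le C_*w^2\sum_r(we^\kappa)^r\Lambda_r\le C_*w^2\sum_re^{-\kappa r}\le K^3\kappa^{-3}.$$

For a piece of the second kind we use only $\|\mathbf M\|\ge1$, which holds because $\det\mathbf M=1$. By (5) and Cauchy–Schwarz, the total weight is
$$t_2\le C_*w^2\sum_rw^r(2d\varepsilon r)^{1/2}(2q)^{\lfloor r/2\rfloor/2}\le K^3\kappa^{-2}\sqrt\varepsilon.$$

Since $\kappa^{-5}\sqrt\varepsilon\le e^{-10E^2}$, we have $t_2(1+t_1)\le1/2$. Hence
$$\Sigma\le B(E)(1+t_1)\sum_{j\ge0}\big(t_2(1+t_1)\big)^j\le K^4\kappa^{-3}B(E).\qquad\square$$

#### 3.1.5 Energies below $E_c$

We need the following special case of the Fourier decay theorem in [17].

**Theorem 3 (Li)** *Let $\mathbf M$ be a random element of $SL_2(\mathbb R)$ with $\mathbb E\|\mathbf M\|^\epsilon<\infty$ for some $\epsilon>0$, whose support generates a Zariski dense subgroup. Let $\nu$ be its stationary law on the projective line $\mathbb R\cup\{\infty\}$. There is $c>0$ such that $\int e^{itx}\varphi(x)\,d\nu(x)=O(|t|^{-c})$ for every smooth $\varphi$ with compact support in $\mathbb R$.*

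**Proposition 3** *Let $d>1$ be arbitrary. For a.e. $E$, if $g_o(E)$ is a.s. real, then*
$$\sup_r\ d^r\,\mathbb E\|\mathbf M_r(a)\|^{-1}<\infty.$$

*Proof:* Here $\mu_E$ is the law of $g_o(E)$, and constants may depend on $d$ and $E$. Put
$$\theta_r=\inf\big\{\mathbb P(\|\mathbf M_r(a)\mathbf x\|<1):\ \mathbf x\in\mathbb R^2,\ \|\mathbf x\|=1\big\}.$$
We show that $d^r\theta_r\le1$ and that $\theta_{r+6}\ge c\,\mathbb E\|\mathbf M_r\|^{-1}$.

*Step 1: $d^r\theta_r\le1$.* At $z=E+i\eta$ let $Q_x=|\operatorname{Im}g_x|/(1+|g_x|^2)>0$. For $|y|=r$, let $\mathbf x_y$ be the unit vector along $(1,g_y)$. Let $\mathbf M_y$ be the matrix $\mathbf M_r(\alpha)$ formed from the $r$ strict ancestors of $y$. From (1) we have $|\operatorname{Im}g_o|\ge|G_{y_-}|^2|\operatorname{Im}g_y|$, which reads
$$Q_o\ge Q_y/\|\mathbf M_y\mathbf x_y\|^2.$$

Fix $\varrho\in(0,1)$, and let $t>0$ be an upper $\varrho$-quantile of $Q_o$. Mark a vertex $y$ at depth $r$ if $Q_y>t$, and randomize when $Q_y=t$, so that marks have probability exactly $\varrho$. Let $N$ count the marked $y$ with $\|\mathbf M_y\mathbf x_y\|<1$. If $N\ge1$ then $Q_o>t$. The marks are independent given the first $r$ generations, so
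$$\varrho\ge\mathbb EN-\mathbb EN(N-1)\ge\mathbb EN-\varrho^2\,\mathbb EZ_r^2.$$

In the many-to-one formula, $\mathbf M_y$ is independent of $\mathbf x_y$ and of the mark. As $\eta\to0$, the matrix and the vector converge a.s. to real limits. Hence $\liminf\mathbb EN\ge d^r\varrho\,\theta_r$. Divide by $\varrho$ and let $\varrho\to0$.

*Step 2: Lebesgue measure is absolutely continuous with respect to the law of $a$.* Let $\nu$ be the law of $g_o$ given that $\mathcal T$ is infinite. Singling out one child with an infinite subtree gives $g_o=1/(a'-g')$, with $g'\sim\nu$ independent of $a'$. So $\nu$ is stationary for $\mathbf T(a')$, and $\mathbb E|a'|^{1/2}<\infty$.

The variable $a'$ has atoms at $E$ and $E-1/E$. The left and right quotients of the two corresponding matrices are non-trivial lower and upper unipotent matrices. These generate a Zariski dense subgroup, so Theorem 3 applies.

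Take $0\le\varphi\le1$ with $\varphi\nu\neq0$. Some convolution power of $\varphi\nu$ has a continuous density. Hence some convolution power of $\mu_E$ dominates a multiple of Lebesgue measure on an interval.

The law of $S=\sum_{i\le D}X_i$ is a mixture of all convolution powers of $\mu_E$ with positive weights. It therefore has a component with positive density on a half-line. Consequently $1/(E-S)$ takes the sign opposite to that half-line with positive probability, and $S$ is unbounded in that direction too. The law of $S$ is equivalent to its own convolution square, and the claim follows.

*Step 3: $\theta_{r+6}\ge c\,\mathbb E\|\mathbf M_r\|^{-1}$.* The entries $(2,2)$, $(2,1)$ and $(1,2)$ of $\mathbf M_3$ are $-a_2$, $a_1a_2-1$ and $1-a_2a_3$. So $(a_1,a_2,a_3)\mapsto\mathbf M_3$ is a diffeomorphism from $\{a_2\ne0\}$ onto a subset of $SL_2(\mathbb R)$ of full Haar measure.

By Step 2, the law of $\mathbf M_3$ dominates a bounded, integrable and a.e. positive density. The convolution square of this density is continuous and positive. Thus the law of $\mathbf M_6$ dominates a multiple of Haar measure on $\{\|\mathbf B\|\le4\}$.

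That measure is invariant under left and right rotations. Under it, the event $\|\mathbf B\mathbf x\|\le1/2$ has a positive mass that does not depend on the unit vector $\mathbf x$, and on this event the direction of $\mathbf B\mathbf x$ is uniform. Finally, a unit vector within angle $1/(2\|\mathbf M_r\|)$ of the most contracted direction of $\mathbf M_r$ has an image of norm less than $2$. This proves the bound. $\square$

*Proof of Theorem 1:* For (b), apply Proposition 2 with $\kappa=e^{-2E^2}$. It gives $\|\mathbf G\|_1<\infty$ a.s., so $g_o$ is real by (2). All the $g_x$ are then real, and hence so is every diagonal entry of the resolvent, for a.e. such $E$. This excludes absolutely continuous spectrum.

For (a), suppose that $g_o(E)$ is a.s. real. Consider first $d/4\le E<E_c-e^{-d^2}$. When no $a_j$ is wild, $\|\mathbf M_r\|\le2P_r$. Lemma 1 then gives
$$d^r\,\mathbb E\|\mathbf M_r\|^{-1}\ge\tfrac14\big(e^{-\sqrt\varepsilon}E_c/E\big)^r\to\infty,$$
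because $\sqrt\varepsilon\le e^{-5d^2/4}$. This contradicts Proposition 3.

For smaller $E$, use $\|\mathbf T(a)\|\le1+|a|$. With $X\sim\mu_E$, Proposition 3 gives
$$y:=d\,\mathbb E\frac1{1+|a|}=d\,\mathbb E\frac{|X|}{1+|X|}\le1.$$
On the other hand, $1+|a|\le(1+E)\prod_{i\le D}(1+|X_i|)$. The Poisson generating function then yields $y\ge de^{-y}/(1+E)$. Hence $E\ge d/e-1>d/4$, and we are back in the first case. The dichotomy stated after (2) completes the proof. $\square$

The last paragraph proves the conclusion of (a) for every $d>e$ and a.e. $|E|<d/e-1$.

*Proof of Corollary 1:* Shrink $W$ to a closed interval whose endpoints are not atoms of $\mathbb E\sigma_o$. A unit vector with $\|\mathbf u\|_1\le M$ has squared mass at least $1-tM$ on its entries of modulus at least $t$. So $(1-tM)$ times the number of such eigenvectors with eigenvalue in $W$ is at most the sum, over all vertices, of the spectral mass carried by atoms in $W$ of size at least $t^2$.

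This mass is upper semicontinuous under weak convergence. Letting $n\to\infty$ and then $t\to0$, the expected fraction of such eigenvectors is at most the expected atomic mass of $\sigma_o$ in $W$. The expected fraction of all eigenvalues in $W$ tends to $\mathbb E\sigma_o(W)$. The difference is positive by Theorem 1(a). $\square$

### 3.2 Eigenvalue and eigenvector properties under $\mathcal H_1$

Let $\mathcal T_1,\dots,\mathcal T_m$ be the trees attached to the clique, $g_i$ their root resolvent entries, and $\bar D$ the average degree of their roots. Put $F=\sum_ig_i$. For $c>0$ let $\sigma_c$ be the spectral measure of $\mathbf A'+(m/c)\mathbf v\mathbf v^T$ at $\mathbf v$, so that $\sigma_1=\sigma$. It has mean $m/c$ and variance $\bar D$, and
$$\int\frac{d\sigma_c(x)}{z-x}=\frac1m\Big(\frac{c^2}{c-F(z)}-c\Big). \tag{12}$$

#### 3.2.1 From almost every energy to the clique's energy

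Theorem 1 concerns a.e. energy, whereas the clique has one fixed strength. We average over half of the trees in place of a coupling constant.

**Lemma 4** *Let $m\ge d^{2/3}$, $W=[m/2,2m]$ and $K'=K(3m)$. Let $\mathcal N_i\subset W$ be a measurable set determined by $\mathcal T_i$, by the same rule for each $i$. Then*
$$\mathbb E\,\sigma\Big(\bigcup_i\mathcal N_i\Big)\le2K'\,\mathbb E|\mathcal N_1|+o(1).$$

*Proof:* Split the trees into two halves. Condition on one half, whose contribution to $F$ is $F_1$, and let $\bar\sigma_c$ be the conditional mean of $\sigma_c$. By (12), the Poisson integral of $\bar\sigma_c$ at $z$ equals $c^2p_z(c)/m$. Here $p_z$ is the density of $\mathsf C(F_1(z))*\mu_z^{*m'}$, and $m'\ge2k$ with $k=\lfloor m/4\rfloor$.

Let $\operatorname{Re}z\in W$ and let $\operatorname{Im}z$ be small. By Proposition 1 and the Poisson representation, $\mu_z=f+\tau$ with $V(f)\le K'$ and $\|\tau\|_{TV}\le1/5$. The identity
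$$\mu_z^{*k}-\tau^{*k}=f*\sum_{j<k}\tau^{*j}*\mu_z^{*(k-1-j)}$$
shows that $\mu_z^{*k}$ is within $5^{-k}$ of a function of variation at most $2K'$. The same identity, with $\mu_z\wedge f_+$ in place of $f$, shows that $\mu_z^{*k}$ dominates a density $\varphi\le2K'$ of mass at least $1-5^{-k}$.

Put $\delta=2^{-k}$. Shifts of size at most $\delta$ change $\varphi$ by at most $CK'\delta$ in $L^1$. They therefore change $\varphi*\varphi$ by at most $CK'^2\delta$ pointwise. So $p_z$ dominates a function with this modulus of continuity, which is bounded by $2K'$ and has mass at least $1-2\cdot5^{-k}$. It follows that
$$\min(p_z(1),2K')\ge\frac1\delta\int_1^{1+\delta}p_z(c)\,dc-CK'^2\delta.$$

Divide by $m$, and take a weak-$*$ limit $h$ of the left side on $W$ as $\operatorname{Im}z\to0$. Then $h\le2K'/m$ and $\bar\sigma_1\ge h\,dE$. Chebyshev's inequality for $\sigma_c$ gives
$$\int_Wh\,dE\ge1-C\,\mathbb E[\bar D\mid\text{the half}]/m^2-CK'^2\delta.$$
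So $\bar\sigma_1$ is the sum of a density bounded by $2K'/m$ and a measure of expected mass $o(1)$. Apply this to the union of the $\mathcal N_i$ in the conditioned half, and then exchange the halves. $\square$

**Lemma 5** *Let $m\ge d/2$, $\lambda_*=m+d/m$ and $W_*=[\lambda_*-\frac14,\lambda_*+\frac14]$. Then $\mathbb E\sigma(W_*)=1-O(1/d)$.*

*Proof:* Put $\mathbf x=\mathbf v+\mathbf A'\mathbf v/\lambda_*+\mathbf A'^2\mathbf v/\lambda_*^2$. Then
$$(\lambda_*-\mathbf A_m)\mathbf x=\big(d/m-m\bar D/\lambda_*^2\big)\mathbf v-\mathbf A'^3\mathbf v/\lambda_*^2.$$
We have $\mathrm{Var}\,\bar D=d/m$ and $\mathbb E\|\mathbf A'^j\mathbf v\|^2=O(d^j)$ for $j\le3$. So this residual and $\mathbf x-\mathbf v$ both have mean square norm $O(1/d)$. Finally,
$$\sigma(\mathbb R\setminus W_*)^{1/2}\le\|\mathbf x-\mathbf v\|+4\|(\lambda_*-\mathbf A_m)\mathbf x\|.\qquad\square$$

#### 3.2.2 Behaviour of $\chi$ under $\mathcal H_1$

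*Proof of Theorem 2(a):* The set $W'=W\cap(0,d+\frac12)$ carries expected $\sigma$-mass $1-o(1)$. This follows from Chebyshev's inequality if $m<d/2$, and from Lemma 5 otherwise.

If $\mathcal T_i$ is infinite, let $\mathcal N_i$ be the set of $E\in W'$ at which $g_i$ fails to have a finite non-real boundary value. Otherwise let $\mathcal N_i$ be empty. By Theorem 1(a), $|\mathcal N_i|=0$ a.s. By Lemma 4, the union of these sets has expected mass $o(1)$.

With probability $1-o(1)$, some tree is infinite. In that case $|\operatorname{Im}F|$ stays bounded below as $z$ approaches any other point of $W'$ vertically, so (12) stays bounded. The singular part of $\sigma$ does not charge such points. This proves the first claim. The second follows because the size of the largest atom is upper semicontinuous under weak convergence. $\square$

*Proof of Theorem 2(b):* Now $W_*=[E_-,E_+]$ lies above $E_c+\frac12$. Put $R=\lfloor m^{3/2}\rfloor$. Call $E\in W_*$ *good* for a tree if all its $g_x(E)$ exist and are real, and
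$$g_x(E)\in I\ \text{ for }|x|\le R+1,\qquad \sum_{|y|>R}|G_y(E)|\le m^{-3}. \tag{13}$$
For a.e. $E\in W_*$ the $g_x(E)$ are real, so they have law $\mu_E$. The first condition in (13) thus fails with probability at most $2d^{R+1}\varepsilon$. When it holds, $|G_y|\le2|\widetilde G_y|$. Proposition 2 with $\kappa=1/(16m)$ and Markov's inequality bound the probability that only the second condition fails by
$$2m^3e^{-\kappa R}K^4\kappa^{-3}B(E).$$
The set of energies that are not good therefore has expected measure at most $e^{-c\sqrt m}$.

By Lemmas 4 and 5, with probability $1-o(1)$ the measure $\sigma$ charges the set of energies that are good for all $m$ trees. It gives no mass to the points where its Poisson integral tends to zero. So, by (12), there is such an energy $\lambda$ with $F(\lambda)=1$.

Let $\boldsymbol\psi$ be the direct sum of the $m$ vectors $\mathbf G(\lambda)$. It is summable, and
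$$(\lambda-\mathbf A')\boldsymbol\psi=\sqrt m\,\mathbf v,\qquad \langle\mathbf v,\boldsymbol\psi\rangle=1/\sqrt m.$$
Hence $\mathbf A_m\boldsymbol\psi=\lambda\boldsymbol\psi$. We take $\mathbf u=\boldsymbol\psi/\|\boldsymbol\psi\|$.

By (1) we have $\lambda g_x=1+g_x\sum_{y_-=x}g_y$. With (13) this gives, for $|x|\le R$,
$$1/E_+\le g_x\le\omega(D_x):=(1+4D_x/E_-^2)/E_-. \tag{14}$$
These bounds do not depend on $\lambda$. For $j=1,2$ let $S_j=\sum_y\prod_{x}\omega(D_x)^j$, where $y$ runs over all $m$ trees and $x$ over the path from $y$ to its root. Then
$$\mathbb ES_j=\frac{m\,\mathbb E\,\omega(D)^j}{1-\mathbb E[D\,\omega(D)^j]}$$
whenever the denominator is positive.

We have $1/m\le\|\boldsymbol\psi\|^2\le S_2+m^{-4}$ and $\mathbb ES_2=(1+o(1))/m$. Hence $m\|\boldsymbol\psi\|^2\to1$ in probability, which proves the claim on $\langle\mathbf u,\mathbf v\rangle$.

Suppose finally that $m-d\to\infty$. By (13) and (14),
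$$S_0:=\sum_{|y|\le R}E_+^{-|y|-1}\le\|\boldsymbol\psi\|_1\le S_1+m^{-2}.$$
Both $S_0$ and $S_1$ have mean $(1+o(1))m/(m-d)$, and $S_0\le S_1$. Moreover $S_0/\mathbb ES_0\to1$ in probability, because $\mathbb E|Z_r/d^r-1|\le(d-1)^{-1/2}$. So $\|\boldsymbol\psi\|_1=(1+o(1))m/(m-d)$ in probability, and division by $\|\boldsymbol\psi\|$ gives the formula for $\chi$. $\square$

## 4 Conclusions and Future Work

For large constant mean degree, the absolutely continuous spectrum of the limiting ER operator ends at $d+1+O(1/d)$, where the Green function becomes summable. A planted clique accordingly acquires a localized eigenvector at size $d$, far above the usual spectral threshold $\sqrt d$. This statement concerns eigenvector statistics, since subgraph counts detect smaller cliques. The resonances behind it come from rare vertices of degree about $m^2$, so we expect it to be visible only in very large graphs.

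Several questions remain open here.

- Theorem 1(b) and the Simon–Wolff criterion [16] give a pure point root spectral measure beyond the edge for a.e. value of a potential added at the root. We have not excluded singular continuous spectrum for $\mathbf A$ itself.
- Theorem 2(b) concerns the limiting operator. For finite $n$ it yields approximate eigenvectors with vanishing residual. We have not shown that an exact eigenvector converges to $\mathbf u$ in $L^1$.
- We do not describe the window $\big||E|-E_c\big|\le e^{-d^2}$, or locate the edge for small $d$.
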